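\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Lb}{\mathbb L}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Fr}{\mathrm F}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{Estimators of the mean of a heavy-tailed random matrix\\ with nearly Gaussian accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
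\maketitle

\begin{abstract}
Minsker showed that the mean of a random $d\times d$ matrix with square-integrable entries can be estimated in the operator norm with error of order $\sigma\sqrt{(t+\log d)/n}$ and confidence $1-e^{-t}$, where $\sigma^2$ is the matrix variance. For Gaussian observations, the sample mean is often much more accurate than this. We show that heavy tails are responsible for almost none of the difference. Assuming only finite second moments, and using no information about the covariance, we construct an estimator whose error is at most
\[
C\log\log(16d)\,\frac{\E\|G\|+\sigma_*\sqrt{t+\log (2d)}}{\sqrt n},
\]
where $G$ is the centered Gaussian matrix with the covariance of one observation and $\sigma_*^2$ is the weak variance. For $t\ge\log(4d)$, this matches the lower bound for Gaussian data up to the iterated logarithm, for all covariances at once. In particular, the recent ``intrinsic freeness'' inequalities have counterparts for mean estimation under two moments.
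\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_n$ be independent copies of a self-adjoint random matrix $Y\in\Cb^{d\times d}$ with square-integrable entries. We want to estimate $\mu=\E Y$ in the operator norm $\|\cdot\|$, with exponentially small probability of failure and with no further assumption on the distribution. Let $G$ be the centered Gaussian self-adjoint matrix that has the same covariance as $Y$, and set
\[
\Gamma=\E\|G\|,\qquad \sigma^2=\|\E(Y-\mu)^2\|,\qquad \sigma_*^2=\sup_{|x|=1}\Var\dotp{Yx}{x}.
\]
If $Y$ itself is Gaussian, then with probability at least $1-e^{-t}$ the error of the sample mean does not exceed
\begin{equation}\label{eq:benchmark}
\frac{\Gamma+\sigma_*\sqrt{2t}}{\sqrt n}.
\end{equation}
For general $Y$, Minsker \cite{M} constructed estimators with error of order
\begin{equation}\label{eq:minsker}
\sigma\sqrt{\frac{t+\log(2d)}{n}}.
\end{equation}
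There are two gaps between these expressions. First, $\Gamma$ lies between $c\sigma$ and $\sigma\sqrt{2\log(2d)}$, and for many covariances it is of the order of the lower end. Second, $\sigma_*$ may be as small as $\sigma/\sqrt d$. Whether the weak variance can govern the deviations for heavy-tailed data was asked in \cite[Remark 3]{M}.

Our main result, Theorem \ref{th:main}, replaces \eqref{eq:minsker} by
\begin{equation}\label{eq:ours}
\log\log(16d)\,\frac{\Gamma+\sigma_*\sqrt{t+\log(2d)}}{\sqrt n}.
\end{equation}
Thus, apart from the iterated logarithm, every distribution with two moments allows the accuracy that Gaussian data with the same covariance would give at confidence $1-e^{-t}/(2d)$. The estimator receives only the sample and the number $t$. The required sample size is of order $t+\log(2d)$ times a polylogarithmic function of $d$, far too small for the $d^2\times d^2$ covariance matrix to be learned.

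\subsection{Overview of related work}

For real random variables, the rate \eqref{eq:benchmark} is attained up to a constant by the median of means and by Catoni's estimator \cite{Cat,DLLO}. The estimator of \cite{M} applies Catoni's influence function to the eigenvalues of each observation, and its analysis rests on Lieb's concavity theorem. That argument sees the covariance only through $\E Y^2$, and so it does not distinguish a diagonal matrix from a Wigner matrix. Catoni and Giulini \cite{CG} obtained operator norm bounds with a weak variance by PAC-Bayesian methods; their complexity term involves the Frobenius moment $\E\|Y\|_\Fr^2$.

For an arbitrary norm, Lugosi and Mendelson \cite{LM} and Depersin and Lecu\'e \cite{DL} obtained the deviation term of \eqref{eq:benchmark}. In place of $\Gamma$, their bounds contain the Rademacher average $n^{-1/2}\E\|\sum_j\varepsilon_j(Y_j-\mu)\|$. Under two moments this average can exceed $\Gamma$ by a power of $d$; see Section \ref{sec:profile}, and see \cite{ACHLZ} for the corresponding failure of projection-based estimators in $\ell_p$ norms. Bartl and Mendelson \cite{BM} reach the Gaussian complexity by generic chaining. Their procedure must be given the $L_2$ distances within the class up to a constant factor, which in our setting amounts to knowing the covariance up to a constant. Gaussian rates are also known for covariance estimation, where $Y$ has rank one, under an $L_4$--$L_2$ norm equivalence \cite{AZ}.

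The quantity $\Gamma$ has been studied in detail. Bandeira, Boedihardjo and van Handel \cite{BBvH} gave general conditions under which it is of order $\sigma$, and these were sharpened in \cite{BKNPW}. Universality and comparison theorems \cite{BvH,Tr} transfer such bounds to sums of bounded matrices. Combining them with truncation does not give \eqref{eq:ours}: truncation at level $M$ contributes $\sigma^2/M$ to the bound on the bias and at least $M\log d/n$ to the bound on the fluctuations, and the sum is again at least $\sigma\sqrt{\log d/n}$. To our knowledge, no earlier estimator comes close to \eqref{eq:benchmark} for an arbitrary unknown covariance under two moments.

Our construction is of a different type, but its analysis uses several known ideas. The correspondence between degenerate U-statistics and multiple Wiener integrals is classical \cite{DM}. Matrix-valued creation operators on subspaces of low degree, which underlie Lemma \ref{lem:gauss}, are the main tool of \cite{BKNPW}. In Lemma \ref{lem:log} we extract a remainder term from the resolvent formula for the logarithm, as is done in the stability theory of the data processing inequality \cite{CV}. The iterated logarithm comes from the logarithmic cost of triangular truncation \cite{KP}. In Section \ref{sec:adapt} we use repeated recentering, as in \cite[Section 6]{M}, and minimum distance selection in the spirit of \cite{Y}.

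\subsection{Organization of the paper}

Notation and background facts are collected in Section \ref{sec:prelim}. In Section \ref{sec:main} we state the main theorem, define a basic estimator with two tuning parameters, and prove its deviation bound. Section \ref{sec:examples} gives examples. In Section \ref{sec:adapt} we remove the tuning parameters, which completes the proof of the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $|x|$ for the Euclidean norm, $\|\cdot\|_\Fr$ for the Frobenius norm, $e_{ab}$ for the matrix units, and $[r]=\{1,\ldots,r\}$. The symbols $\|\cdot\|$ and $\succeq$ denote the operator norm and the semidefinite order, for matrices as well as for operators on a Hilbert space. The letters $c,C$ stand for positive absolute constants that may change from line to line.

Let $P$ be the law of $Y$. We denote by $\Lb_N$ the Hilbert space of $\Cb^{d\times d}$-valued functions of $y_1,\ldots,y_N$ that are square-integrable with respect to $P^N$. Its inner product is $\dotp fg=\E\tr f^*g$ and its norm is $\|\cdot\|_2$. Matrices and matrix-valued functions act on $\Lb_N$ by left multiplication. We use the following orthogonal projections of $\Lb_N$:
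\begin{itemize}
\item $E_j$ integrates out the variable $y_j$; we put $Q_j=1-E_j$ and $E_J=\prod_{j\in J}E_j$.
\item $S_J$ averages over all permutations of the variables $y_j$, $j\in J$; we put $S_r=S_{[r]}$.
\end{itemize}
The projections $E_j$ depend on $P$ and appear only in the proofs, whereas $S_J$ can be evaluated on data. The operator $(y_j-\mu)E_j$ is bounded, with norm $\sigma$, and its adjoint is $E_j(y_j-\mu)$.

\subsection{Tools from probability and operator theory}

\begin{fact}[{\cite[Theorem 3.1 and Remark 2]{M}}]\label{fact:minsker}
Given $n$ independent copies of $Y$, $s>0$ and a number $\bar\sigma>0$ with $\bar\sigma^2\ge\|\E Y^2\|$, one can estimate $\mu$ with error at most $\bar\sigma\sqrt{2s/n}$ with probability at least $1-2de^{-s}$.
\end{fact}

\begin{fact}\label{fact:mom}
Let $\Vc$ be a finite set of unit vectors, $s\ge1$ and $n\ge C(s+\log|\Vc|)$. There are estimators $\wh q(x)$, depending only on the sample, $s$ and $\Vc$, such that with probability at least $1-e^{-s}$,
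\[
\max_{x\in\Vc}|\wh q(x)-\dotp{\mu x}{x}|\le C\sigma_*\sqrt{(s+\log|\Vc|)/n}.
\]
\end{fact}
\begin{proof}
Apply the median of means \cite{DLLO} to each $\dotp{Yx}{x}$ and take a union bound.
\end{proof}

\begin{fact}\label{fact:lsi}
Let $\psi$ be an $\ell$-Lipschitz real function of a standard Gaussian vector. Let $F$ be a polynomial in the same vector, with values in a Euclidean space, such that $\E|F|^2=1$. Then
\[
\E[\psi|F|^2]\le\E\psi+2\ell\,(\E|\nabla F|^2)^{1/2}.
\]
\end{fact}
\begin{proof}
We use the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(|F|^2)\le2\E|\nabla F|^2$ and the bound $\log\E e^{\lambda(\psi-\E\psi)}\le\lambda^2\ell^2/2$; see \cite[Chapter 5]{BLM}. By the variational formula for the entropy,
$\lambda\,\E[(\psi-\E\psi)|F|^2]\le2\E|\nabla F|^2+\lambda^2\ell^2/2$. It remains to optimize over $\lambda>0$.
\end{proof}

\begin{fact}\label{fact:klein}
If $A$ and $B$ are positive definite matrices, then
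\[
\tr(A\log A-A\log B-A+B)\ge\|A^{1/2}-B^{1/2}\|_\Fr^2.
\]
\end{fact}
\begin{proof}
For positive numbers this follows from $\log(a/b)\ge2(1-\sqrt{b/a})$. Sum the scalar inequality over all pairs of eigenvalues of $A$ and $B$, with the squared moduli of the inner products of the eigenvectors as weights.
\end{proof}

\begin{fact}\label{fact:inverse}
Let $M$ be an invertible operator with $M\succeq\sum_iV_iV_i^*$. If $f=\sum_iV_ix_i$, then $\dotp f{M^{-1}f}\le\sum_i\|x_i\|^2$.
\end{fact}
\begin{proof}
With $h=M^{-1}f$, we have $\dotp hf=\sum_i\dotp{V_i^*h}{x_i}\le\dotp hf^{1/2}(\sum_i\|x_i\|^2)^{1/2}$.
\end{proof}

\section{Main results}\label{sec:main}

Throughout the paper, $\Lambda=\log\log(16d)$, so that $\Lambda\ge1$.

\begin{theorem}\label{th:main}
Let $t\ge1$ and $n\ge C\Lambda^2\log(2d)\,(t+\log(2d))$. There is an estimator $\wh T$, depending only on $t$ and $Y_1,\ldots,Y_n$, with the following property. For every self-adjoint random matrix $Y\in\Cb^{d\times d}$ with square-integrable entries, with probability at least $1-e^{-t}$,
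\[
\|\wh T-\E Y\|\le\frac C{\sqrt n}\min\Big\{\Lambda\Big(\E\|G\|+\sigma_*\sqrt{t+\log(2d)}\Big),\ \sigma\sqrt{t+\log(2d)}\Big\}.
\]
\end{theorem}

\begin{remark}
Fix any covariance and consider the Gaussian location model $Y=\mu+G$. By \cite[Theorem 3]{DL}, if $t\ge\log 4$ and an estimator has error at most $z$ with probability at least $1-e^{-t}$ for all $\mu$, then $z\ge c(\Gamma+\sigma_*\sqrt t)/\sqrt n$. For $t\ge\log(4d)$, Theorem \ref{th:main} is therefore optimal up to the factor $C\Lambda$ for each covariance, even in comparison with estimators that know this covariance and are given Gaussian data. The second term of the minimum shows that the bound is never worse than \eqref{eq:minsker} by more than a constant.
\end{remark}

\begin{remark}
We do not know whether the factor $\Lambda$ can be removed. Unlike the estimator of \cite[Theorem 3.1]{M}, ours is not computationally efficient, and we treat only identically distributed observations.
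\end{remark}

The idea of the construction is as follows. Take a product $(Y_{j_1}-\mu)\cdots(Y_{j_l}-\mu)$ with distinct indices and average it over all choices of the indices. The second moment of the result depends on $P$ only through the covariance. It is therefore as small as for Gaussian data, however large $l$ is. We cannot form these products, because $\mu$ is unknown. Instead we build them one factor at a time, and in each new factor we replace $\mu$ by the matrix that minimizes the sum of squares of the resulting products. Since $\mu$ is a competitor in this least squares problem, the same bound on the second moments persists. The main work is to prove the converse: the products can stay small only if the fitted matrices are, on average, close to $\mu$.

We now give the definition. Fix $t>0$, $n\ge3$ and two parameters $w,R>0$, and set
\[
k=\lceil t+\log(2d)\rceil,\qquad m=\lfloor n/3\rfloor,\qquad\theta=\frac1{2w},\qquad c_j=\binom{j+k}{k}^{-1}.
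\]
For $r=m,\ldots,2m$ we define a finite list $\Wc_r$ of pairs $(W,J)$. In each pair, $J\subseteq[r]$, and $W$ is a $\Cb^{d\times d}$-valued function of $y_1,\ldots,y_r$ that is symmetric in the variables indexed by $J$. We start with
\[
\Wc_m=\{(2^{-m/2}I,J):\ J\subseteq[m]\}.
\]
Suppose that $\Wc_{r-1}$ has been defined, and write $J'=J\cup\{r\}$. For a constant matrix $T$, define a real function of $y=(y_1,\ldots,y_r)$ by
\[
\Phi_r(T;\cdot)=S_r\Big[\sum_{(W,J)\in\Wc_{r-1}}c_{|J|+1}\big\|S_{J'}[(y_r-T)W]\big\|_\Fr^2\Big],
\]
and let
\begin{equation}\label{eq:ls}
T_r(y)=\argmin_{T=T^*,\ \|T\|\le R}\Phi_r(T;y).
\end{equation}
The objective is a convex quadratic function of $T$. If the minimizer is not unique we take the one of least Frobenius norm, so $T_r$ is a measurable symmetric function of $y_1,\ldots,y_r$. To obtain $\Wc_r$, replace each $(W,J)\in\Wc_{r-1}$ by the pairs
\begin{equation}\label{eq:desc}
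\begin{gathered}
\Big(\frac{W}{\sqrt2},J\Big),\qquad\Big(\frac{S_{J'}W}{\sqrt2},J'\Big),\qquad
\Big(\frac{\theta\,S_{J'}[(y_r-T_r)W]}{\sqrt2},J'\Big),\\
\Big(\frac{T_rW}{R\sqrt m},J\Big),\qquad\Big(\frac{e_{ab}W}{\sqrt{dm}},J\Big)\quad\text{for all }a,b\in[d].
\end{gathered}
\end{equation}
The third pair appends a new factor to the product; the others are needed for the converse statement mentioned above. The basic estimator is the average of U-statistics
\begin{equation}\label{eq:T0}
\wh T^{(0)}=\frac1m\sum_{r=m+1}^{2m}(S_nT_r)(Y_1,\ldots,Y_n).
\end{equation}

\begin{theorem}\label{th:core}
Assume that $w\ge\sigma_*+\Gamma/\sqrt k$ and $R\ge\|\mu\|$. Then with probability at least $1-e^{-t}$,
\[
\|\wh T^{(0)}-\mu\|\le\big(78+4\log\log(3d^2m)\big)\,(w+R)\sqrt{\frac km}.
\]
\end{theorem}

The proof occupies Sections \ref{sec:gauss}--\ref{sec:proof}, where the assumptions of Theorem \ref{th:core} are in force.

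\subsection{Bounds for the second moments}\label{sec:gauss}

The Gaussian matrix enters the argument only through the next lemma.

\begin{lemma}\label{lem:gauss}
Let $1\le j\le N$ and $g,h\in\Lb_N$.
\begin{enumerate}
\item[(a)] If $g$ is symmetric in $y_1,\ldots,y_j$, then
\[
\|E_j(y_j-\mu)g\|_2\le\frac{\Gamma}{\sqrt j}\|g\|_2+2\sigma_*\|Q_jg\|_2.
\]
\item[(b)] If $h$ is symmetric in $y_1,\ldots,y_{j-1}$ and does not depend on $y_j$, then
\[
\|S_jh\|_2^2+\theta^2\|S_j[(y_j-\mu)h]\|_2^2\le\Big(1+\frac kj\Big)\|h\|_2^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both inequalities can be integrated over $y_{j+1},\ldots,y_N$, so we assume that $N=j$. By a kernel of order $i$ we mean a symmetric element of $\Lb_i$ that has mean zero in each variable. For such a kernel $g_i$, with $i\ge1$, the function
\[
(\partial g_i)(y_1,\ldots,y_{i-1})=\E\,[(Y-\mu)\,g_i(y_1,\ldots,y_{i-1},Y)]
\]
is a kernel of order $i-1$. We first show that
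\begin{equation}\label{eq:annih}
\sqrt i\,\|\partial g_i\|_2\le(\Gamma+2\sigma_*\sqrt i)\,\|g_i\|_2.
\end{equation}

Consider an isonormal Gaussian process on the real mean-zero functions in $L_2(P)$, and let $\mathsf I_i$ be its multiple integrals, applied entrywise; see \cite[Chapter 1]{N}. The matrix $\mathsf I_1(y-\mu)$ has the law of $G$, and we identify the two. Let $g_i$ and $h_{i-1}$ be kernels of norm one and of orders $i$ and $i-1$. By density we may assume that they are finite sums of elementary tensors. Then $G$ and
\[
F=\frac1{\sqrt2}\Big(\frac{\mathsf I_i(g_i)}{\sqrt{i!}}+\frac{\mathsf I_{i-1}(h_{i-1})}{\sqrt{(i-1)!}}\Big)
\]
are polynomials in finitely many independent standard Gaussian variables. We have $\E\|F\|_\Fr^2=1$ and $\E|\nabla F|^2=i-\frac12$. By the product formula, $G\,\mathsf I_i(g_i)$ equals $i\,\mathsf I_{i-1}(\partial g_i)$ plus an integral of order $i+1$. The diagonal terms in $\E\tr F^*GF$ vanish by parity, and hence
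\[
\sqrt i\,\re\dotp{h_{i-1}}{\partial g_i}=\E\tr F^*GF\le\E\big[\lambda_{\max}(G)\|F\|_\Fr^2\big]\le\Gamma+2\sigma_*\sqrt i.
\]
The last step is Fact \ref{fact:lsi}, since $\lambda_{\max}(G)=\sup_{|x|=1}\dotp{Gx}{x}$ is a $\sigma_*$-Lipschitz function of the Gaussian variables. Taking the supremum over $h_{i-1}$ gives \eqref{eq:annih}.

For a kernel $g_i$, let $U_j(g_i)$ be the sum of its values on all $i$-element subsets of $y_1,\ldots,y_j$. The Hoeffding decomposition of a symmetric function is an orthogonal sum $g=\sum_{i=0}^jU_j(g_i)$, and
\[
\|U_j(g_i)\|_2^2=\binom ji\|g_i\|_2^2,\qquad\|Q_jg\|_2^2=\sum_i\frac ij\,\|U_j(g_i)\|_2^2.
\]
The operator $E_j(y_j-\mu)$ annihilates constants and maps $U_j(g_i)$ to $U_{j-1}(\partial g_i)$. These images are orthogonal for different $i$. Since $\binom{j-1}{i-1}=\frac ij\binom ji$, inequality \eqref{eq:annih} gives
\begin{equation}\label{eq:level}
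\|E_j(y_j-\mu)U_j(g_i)\|_2\le\frac{\Gamma+2\sigma_*\sqrt i}{\sqrt j}\,\|U_j(g_i)\|_2.
\end{equation}
Part (a) now follows from the triangle inequality in $\ell_2$.

For (b), let first $h=U_{j-1}(h_i)$ with $0\le i\le j-1$. Then $S_jh=\frac{j-i}jU_j(h_i)$, so $\|S_jh\|_2^2=(1-i/j)\|h\|_2^2$. The function $S_j[(y_j-\mu)h]$ is a Hoeffding component of order $i+1$. By \eqref{eq:level} and duality,
\[
\|S_j[(y_j-\mu)h]\|_2^2\le\frac{(\Gamma+2\sigma_*\sqrt{i+1})^2}{j}\|h\|_2^2\le\frac{4w^2(i+k)}{j}\|h\|_2^2.
\]
As $4w^2\theta^2=1$, this proves (b) for $h=U_{j-1}(h_i)$. The general case follows by orthogonality.
\end{proof}

\begin{lemma}\label{lem:mass}
$\displaystyle\sum_{(W,J)\in\Wc_{2m}}\|W\|_2^2\le e^2\,4^kd$.
\end{lemma}

\begin{proof}
Let $M_r=\sum_{(W,J)\in\Wc_r}c_{|J|}\|W\|_2^2$. Since $T_r$ is symmetric, it can be moved through $S_{J'}$ and $S_r$. Since $\mu$ is feasible in \eqref{eq:ls},
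\begin{align*}
\sum_{\Wc_{r-1}}c_{|J|+1}\|S_{J'}[(y_r-T_r)W]\|_2^2&=\E\,\Phi_r(T_r;\cdot)\\
&\le\E\,\Phi_r(\mu;\cdot)=\sum_{\Wc_{r-1}}c_{|J|+1}\|S_{J'}[(y_r-\mu)W]\|_2^2.
\end{align*}
Apply Lemma \ref{lem:gauss}(b) to the $j=|J|+1$ variables indexed by $J'$, and note that $c_j(1+k/j)=c_{j-1}$. It follows that the second and third pairs in \eqref{eq:desc} together contribute at most $M_{r-1}/2$ to $M_r$. The first pairs contribute $M_{r-1}/2$. The remaining ones contribute at most $2M_{r-1}/m$, because $\|T_r\|\le R$ and $\sum_{a,b}\|e_{ab}W\|_\Fr^2=d\|W\|_\Fr^2$. Thus $M_{2m}\le(1+2/m)^mM_m\le e^2M_m$.

The identity $\binom mjc_j=\binom{m+k}{j+k}c_m$ gives
\[
M_m=2^{-m}d\sum_{j=0}^m\binom mjc_j\le2^kd\,c_m.
\]
Finally, $c_{|J|}\ge c_{2m}\ge2^{-k}c_m$ for all $J\subseteq[2m]$.
\end{proof}

\subsection{Bounds in terms of the operator logarithm}

This subsection is deterministic. Let $\mathcal H$ be a Hilbert space, $S$ an orthogonal projection, and $f\in S\mathcal H$ a unit vector. Let $K$ be a bounded positive operator on $\mathcal H$ with a bounded inverse, and let $K_+$ be a bounded operator on $S\mathcal H$ such that $K_+\succeq SKS$. Define
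\[
\Delta=\dotp f{(\log K_+)f}-\dotp f{(\log K)f},\qquad u(s)=(1+e^{-s}K)^{-1}f\quad(s\in\mathbb R).
\]
One can think of $u(s)$ as the part of $f$ on which $\log K<s$. For a bounded operator $X$ and $L\ge0$, put
\[
\tau_L(X)=\int_{\mathbb R}\dotp{u(s-L)}{Xu'(s)}\,ds.
\]
This is a smoothed triangular truncation: it measures the part of $X$ that lowers $\log K$ by more than $L$.

\begin{lemma}\label{lem:log}
\begin{enumerate}
\item[(a)] If $X$ is self-adjoint, then $\dotp f{Xf}=2\re\tau_0(X)$.
\item[(b)] $\int_{\mathbb R}\|(1-S)u(s)\|^2ds\le\Delta$. In particular, $\Delta\ge0$.
\item[(c)] If $X=SX$ and $K_+\succeq SKS+\gamma^{-2}XKX^*$ for some $\gamma>0$, then for all $L\ge0$,
\[
|\tau_L(X)|\le(\gamma e^{-L/2}+\|X\|)\sqrt\Delta.
\]
\item[(d)] Let $Q$ be an orthogonal projection commuting with $K$, and let $\alpha,\beta\ge0$. Suppose that $|\dotp g{Xg}|\le\alpha+\beta\|Qg\|+\beta\|(1-S)g\|$ for all unit vectors $g$. Then for all $L\ge1$,
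\[
|\tau_0(X)-\tau_L(X)|\le(1+\log L)(\alpha+\beta\|Qf\|)+\beta\sqrt\Delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u(-\infty)=0$ and $u(+\infty)=f$, so (a) follows by integrating the derivative of $\dotp{u}{Xu}$. For the other parts, note that $u'(s)=\varphi(s-\log K)f$, where $\varphi(s)=e^s/(1+e^s)^2$ is a probability density with $\int\varphi^2=1/6$ and $\int e^s\varphi(s)^2ds=1/3$. By the spectral theorem,
\begin{equation}\label{eq:integrals}
\int\|u'(s)\|^2ds=\frac16,\qquad\int e^s\|K^{-1/2}u'(s+L)\|^2ds=\frac{e^{-L}}3.
\end{equation}

We prove (b) and (c) together; for (b), take $X=0$. Let $\lambda=e^s$ and $u=u(s)$. A direct computation gives
\[
\dotp f{(\lambda+K)^{-1}f}=\lambda^{-1}\|u\|^2+\|K^{-1/2}(f-u)\|^2.
\]
For any $g\in\mathcal H$ we have $f=(Su-Xg)+S(f-u)+Xg$. Apply Fact \ref{fact:inverse} on $S\mathcal H$, with $M=\lambda+K_+$, $V_1=\sqrt\lambda\,S$, $V_2=SK^{1/2}$ and $V_3=\gamma^{-1}XK^{1/2}$. This yields
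\[
\dotp f{(\lambda+K_+)^{-1}f}\le\lambda^{-1}\|Su-Xg\|^2+\|K^{-1/2}(f-u)\|^2+\gamma^2\|K^{-1/2}g\|^2.
\]
We insert these two relations into the formula
\[
\Delta=\int_0^\infty\big(\dotp f{(\lambda+K)^{-1}f}-\dotp f{(\lambda+K_+)^{-1}f}\big)\,d\lambda,
\]
and choose $g=\zeta\,u'(s+L)$ with $\zeta\in\Cb$. Since $\dotp{Su}{Xg}=\dotp u{Xg}$, we obtain from \eqref{eq:integrals} that
\[
\Delta\ge\int\|(1-S)u(s)\|^2ds+2\re\big(\zeta\,\tau_L(X)\big)-|\zeta|^2\Big(\frac{\|X\|^2}6+\frac{\gamma^2e^{-L}}3\Big).
\]
Setting $\zeta=0$ gives (b), and optimizing over $\zeta$ gives (c).

For (d), we use the Fourier transform in $s$. The transform of $u'$ is $\hat\varphi(\xi)g_\xi$, where $g_\xi=K^{-\mathrm i\xi}f$ is a unit vector with $\|Qg_\xi\|=\|Qf\|$. The transform of $u(s)-u(s-L)=\int_0^Lu'(s-x)\,dx$ is $\frac{1-e^{-\mathrm i\xi L}}{\mathrm i\xi}\hat\varphi(\xi)g_\xi$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
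|\tau_0(X)-\tau_L(X)|\le\frac1{2\pi}\int\min\Big(L,\frac2{|\xi|}\Big)|\hat\varphi(\xi)|^2\big(\alpha+\beta\|Qf\|+\beta\|(1-S)g_\xi\|\big)\,d\xi.
\end{equation}
We have $|\hat\varphi|\le1$ and $\frac1{2\pi}\int|\hat\varphi|^2=\frac16$. Splitting the integral at $|\xi|=2$, we get
\[
\frac1{2\pi}\int\min\Big(L,\frac2{|\xi|}\Big)|\hat\varphi(\xi)|^2d\xi\le\frac2\pi(1+\log L)+\frac16\le1+\log L.
\]
By (b), the function $(1-S)u$ is square-integrable. Its derivative is $(1-S)u'$, so
\[
\frac1{2\pi}\int\frac{|\hat\varphi(\xi)|^2}{\xi^2}\|(1-S)g_\xi\|^2d\xi=\int\|(1-S)u(s)\|^2ds\le\Delta.
\]
By the Cauchy--Schwarz inequality, the last term in \eqref{eq:planch} contributes at most $2\beta\sqrt{\Delta/6}\le\beta\sqrt\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:core}}\label{sec:proof}

Since $\|\wh T^{(0)}-\mu\|\le2R$, we may assume that $m\ge k$. Let $z>0$ be such that $\Pr(\|\wh T^{(0)}-\mu\|>z)>e^{-t}$. It suffices to show that $z$ is strictly smaller than the bound in the theorem.

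\medskip\noindent\emph{Step 1: a test function.}
There is a sign $\varepsilon$ such that the event $\mathcal E=\{\lambda_{\max}(\varepsilon(\mu-\wh T^{(0)}))>z\}$ has probability $p\ge e^{-t}/2$. Let $\Pi$ be the spectral projection of $\varepsilon(\mu-\wh T^{(0)})$ onto $(z,\infty)$. Define $\rho=\Pi/(p\tr\Pi)$ on $\mathcal E$ and $\rho=0$ elsewhere. Then $\rho$ is a symmetric function of the sample, and
\[
0\preceq\rho\preceq2e^tI,\qquad\E\tr\rho=1,\qquad z<\varepsilon\,\E\tr\rho\,(\mu-\wh T^{(0)}).
\]
Let $\rho_j=\E[\rho\,|\,Y_1,\ldots,Y_j]$ and $\eta_j=\E\tr\rho_j\log\rho_j$. We have $\eta_0\ge-\log d$ and $\eta_n\le\log(2e^t)$, so $\eta_n-\eta_0\le k$. Apply Fact \ref{fact:klein} to $\rho_j+\delta I$ and $\rho_{j-1}+\delta I$, take expectations using the martingale property, and let $\delta\to0$. This gives
\[
\|\rho_j^{1/2}-\rho_{j-1}^{1/2}\|_2^2\le\eta_j-\eta_{j-1}.
\]
Hence the left side is at most $k/m$ for some $j=N\in\{2m+1,\ldots,3m\}$. Put $f=\rho_N^{1/2}\in\Lb_N$. This function is symmetric, and $\|Q_Nf\|_2\le\|f-\rho_{N-1}^{1/2}\|_2$. Therefore
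\begin{equation}\label{eq:f}
\|f\|_2=1,\qquad\|f(y)\|^2\le2e^t\ \text{ a.s.},\qquad\|Q_jf\|_2^2\le\frac km\quad\text{for all }j\le N.
\end{equation}
By the symmetry of $\rho$, we have $\E\tr\rho\,S_nT_r=\E\tr\rho\,T_r=\E\tr\rho_NT_r$ for $r\le2m$. Consequently,
\begin{equation}\label{eq:z}
z<\frac1m\sum_{r=m+1}^{2m}|\dotp f{(\mu-T_r)f}|.
\end{equation}

\medskip\noindent\emph{Step 2: a potential.}
With a pair $(W,J)$ we associate the operator $V=WE_J$ on $\Lb_N$. If $(W,J)\in\Wc_{r-1}$, then $V$ commutes with $E_r$. Functions in the range of $E_{J'}$ do not depend on the variables indexed by $J'$, so the pairs \eqref{eq:desc} correspond to the operators
\[
\frac V{\sqrt2},\qquad\frac{S_{J'}E_rV}{\sqrt2},\qquad\frac{\theta\,S_{J'}(y_r-T_r)E_rV}{\sqrt2},\qquad\frac{T_rV}{R\sqrt m},\qquad\frac{e_{ab}V}{\sqrt{dm}}.
\]
By induction, all these operators are bounded. Define
\[
K_r=\sum_{(W,J)\in\Wc_r}S_rVV^*S_r,\qquad m\le r\le2m.
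\]
The operator $K_r$ involves only the first $r$ variables, and so it commutes with $E_j$ for $j>r$. Since $(1+E_j)/2=2^{-Q_j}$, we have $K_m=S_m\prod_{j\le m}2^{-Q_j}$. For $r>m$, put
\[
\bar K_r=K_{r-1}2^{-Q_r},\qquad B_r=S_r(y_r-T_r)E_r.
\]
We have $S_rS_{J'}=S_rS_{r-1}=S_r$, and $S_{r-1}$ commutes with $E_r$, $y_r$, $T_r$ and $e_{ab}$. This gives the recursion
\begin{equation}\label{eq:rec}
K_r=S_r\bar K_rS_r+\frac{\theta^2}2B_r\bar K_rB_r^*+S_r\Big(\frac{T_rK_{r-1}T_r}{mR^2}+\frac1{dm}\sum_{a,b}e_{ab}K_{r-1}e_{ba}\Big)S_r.
\end{equation}
In particular, $K_r\succeq2^{-r}S_r$. Thus $\log K_r$ is defined on $S_r\Lb_N$, and $\log\bar K_r=\log K_{r-1}-(\log2)Q_r$ is defined on $S_{r-1}\Lb_N$. Both subspaces contain $f$. Set
\[
\Delta_r=\dotp f{(\log K_r)f}-\dotp f{(\log\bar K_r)f}.
\]
The sum of these quantities telescopes:
\[
\sum_{r=m+1}^{2m}\Delta_r=\dotp f{(\log K_{2m})f}+\log2\sum_{j=1}^{2m}\|Q_jf\|_2^2.
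\]
By \eqref{eq:f} and Lemma \ref{lem:mass},
\[
\dotp f{K_{2m}f}=\sum_{\Wc_{2m}}\|E_J(W^*f)\|_2^2\le2e^t\sum_{\Wc_{2m}}\|W\|_2^2\le e^{k+2}4^k.
\]
Jensen's inequality for the spectral measure of $K_{2m}$ at $f$, together with \eqref{eq:f}, now gives
\begin{equation}\label{eq:budget}
\sum_{r=m+1}^{2m}\Delta_r\le k+2+4k\log2\le6k.
\end{equation}

\medskip\noindent\emph{Step 3: the error at one step.}
Fix $r\in\{m+1,\ldots,2m\}$. We use Lemma \ref{lem:log} with
\[
\mathcal H=S_{r-1}\Lb_N,\quad S=S_r,\quad Q=Q_r,\quad K=\bar K_r,\quad K_+=K_r,\quad L=\log(3d^2m),
\]
so that $\Delta=\Delta_r$. On $\mathcal H$, consider the operators
\[
H=(\mu-T_r)S_r,\qquad A=S_r(y_r-\mu)E_r,\qquad B_r=A+HE_r.
\]
Since $T_r$ commutes with $S_r$, the operator $H$ is self-adjoint, $H=S_rH$, and $\|H\|\le2R$. By Lemma \ref{lem:gauss}(a),
\begin{equation}\label{eq:A}
\|A^*g\|_2\le\frac\Gamma{\sqrt m}\|g\|_2+2\sigma_*\|Q_rS_rg\|_2.
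\end{equation}
As $m\ge k$, it follows that $\|A\|\le2w$ and $\|B_r\|\le2(w+R)$. We write
\begin{equation}\label{eq:split}
\tau_0(H)=\tau_L(H)+\big[\tau_0(B_r)-\tau_L(B_r)\big]+\big[\tau_0(H-B_r)-\tau_L(H-B_r)\big]
\end{equation}
and bound the three terms in turn.

By the Cauchy--Schwarz inequality, $\mu K_{r-1}\mu\preceq\|\mu\|_\Fr^2\sum_{a,b}e_{ab}K_{r-1}e_{ba}$, and $\|\mu\|_\Fr^2\le dR^2$. Together with $\bar K_r\preceq K_{r-1}$ and \eqref{eq:rec}, this gives
\[
H\bar K_rH\preceq2S_r(\mu K_{r-1}\mu+T_rK_{r-1}T_r)S_r\preceq2d^2mR^2\,(K_r-S_r\bar K_rS_r).
\]
Lemma \ref{lem:log}(c), with $\gamma^2=2d^2mR^2\le e^LR^2$, shows that $|\tau_L(H)|\le3R\sqrt{\Delta_r}$.

By \eqref{eq:rec}, Lemma \ref{lem:log}(c) also applies to $B_r$, with $\gamma=\sqrt2/\theta=2\sqrt2\,w$. Hence $|\tau_0(B_r)|$ and $|\tau_L(B_r)|$ are both at most $5(w+R)\sqrt{\Delta_r}$.

Finally, $H-B_r=HQ_r-A$. By \eqref{eq:A} and the inequality $\|Q_rS_rg\|_2\le\|Q_rg\|_2+\|(1-S_r)g\|_2$, this operator satisfies the assumption of Lemma \ref{lem:log}(d) with $\alpha=\Gamma/\sqrt m$ and $\beta=2(\sigma_*+R)$. By \eqref{eq:f}, we have $\alpha+\beta\|Q_rf\|_2\le2(w+R)\sqrt{k/m}$. The third term in \eqref{eq:split} is therefore at most
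\[
2(w+R)\Big((1+\log L)\sqrt{k/m}+\sqrt{\Delta_r}\Big)
\]
in absolute value. Adding the three bounds and using Lemma \ref{lem:log}(a), we find that
\[
|\dotp f{(\mu-T_r)f}|\le2|\tau_0(H)|\le(w+R)\Big(30\sqrt{\Delta_r}+4(1+\log L)\sqrt{k/m}\Big).
\]
By \eqref{eq:budget}, the average of $\sqrt{\Delta_r}$ over $r$ is at most $\sqrt{6k/m}$. Since $30\sqrt6+4<78$, inequality \eqref{eq:z} yields $z<(78+4\log L)(w+R)\sqrt{k/m}$, as required.\qed

\subsection{Bounds for rectangular matrices}

\begin{corollary}\label{cor:rect}
Theorem \ref{th:main} holds for an arbitrary $Y\in\Cb^{d_1\times d_2}$ with square-integrable entries, if we put $d=d_1+d_2$, $Z=Y-\E Y$ and
\[
\sigma^2=\max(\|\E ZZ^*\|,\|\E Z^*Z\|),\qquad\sigma_*^2=\sup_{|x|=|x'|=1}\E|\dotp{Zx}{x'}|^2.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the dilation $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ and keep the upper right block of the estimator. The dilation has the same $\Gamma$, its matrix variance is $\sigma^2$, and its weak variance is at most $\sigma_*^2$. Passing to a block does not increase the operator norm of the error.
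\end{proof}

\section{Examples}\label{sec:examples}

Theorem \ref{th:main} turns any bound on the expected norm of a Gaussian matrix into a guarantee for heavy-tailed data. The estimator does not have to be told which bound applies. In this section, $n$ and $t$ satisfy the assumptions of that theorem.

\subsection{Intrinsically free covariances}

Write $G=\sum_l\xi_lA_l$ with independent standard Gaussian variables $\xi_l$ and self-adjoint matrices $A_l$. Let $v^2$ be the largest eigenvalue of the covariance of $Y$, regarded as a random vector with the Frobenius norm. Let $\kappa^2$ be the largest eigenvalue of the block matrix whose $(l,l')$ block is $A_{l'}A_l$. It is proved in \cite[Proposition 1.3 and Theorem 1.5]{BKNPW} that
\begin{equation}\label{eq:free}
\kappa\le\min(\sigma,v),\qquad\Gamma\le2\sigma+6\kappa\sqrt{\log d}.
\end{equation}

\begin{corollary}\label{cor:free}
With probability at least $1-e^{-t}$,
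\[
\|\wh T-\E Y\|\le C\Lambda\,\frac{\sigma+\kappa\sqrt{t+\log(2d)}}{\sqrt n}\le C\Lambda\,\frac{\sigma+v\sqrt{t+\log(2d)}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Test the block matrix on the vector with blocks $a_lx$, where $a$ is a real unit vector and $|x|=1$. This gives $\kappa\ge|\sum_la_lA_lx|\ge\sum_la_l\dotp{A_lx}x$, and hence $\kappa\ge\sigma_*$. Now combine Theorem \ref{th:main} with \eqref{eq:free}.
\end{proof}

Thus the factor $\sqrt{t+\log(2d)}$ in \eqref{eq:minsker} can be replaced by $\log\log(16d)$ whenever $t+\log(2d)\le\sigma^2/\kappa^2$.

\subsection{Variance profiles and matrix completion}\label{sec:profile}

Let $Y\in\mathbb R^{d_1\times d_2}$ and $d=d_1+d_2$. Assume that in some pair of orthonormal bases,
\begin{equation}\label{eq:profile}
\Var\Big(\sum_{i,j}a_{ij}Y_{ij}\Big)\le\sum_{i,j}b_{ij}^2a_{ij}^2\qquad\text{for all real }a_{ij}.
\end{equation}
Neither the bases nor the numbers $b_{ij}\ge0$ need to be known. Let $\bar b$ be the largest Euclidean norm of a row or a column of $(b_{ij})$. Both $\Gamma$ and the weak variance increase with the covariance. For the dilation of a Gaussian matrix with independent entries of variances $b_{ij}^2$, we have $\sigma=\bar b$ and $v\le\sqrt2\max b_{ij}$. Arguing as in Corollaries \ref{cor:rect} and \ref{cor:free}, we get with probability at least $1-e^{-t}$,
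\begin{equation}\label{eq:profilebound}
\|\wh T-\E Y\|\le C\Lambda\,\frac{\bar b+\max_{i,j}b_{ij}\sqrt{t+\log(2d)}}{\sqrt n}.
\end{equation}

This covers matrix completion with non-uniform sampling and heteroscedastic noise. Suppose that the position $(i,j)$ is drawn with a known probability $p_{ij}>0$, and that we observe a variable $\chi$ whose conditional mean is the entry $(A_0)_{ij}$. Then $Y=\chi e_{ij}/p_{ij}$ has mean $A_0$ and satisfies \eqref{eq:profile} with $b_{ij}^2=\E[\chi^2\,|\,i,j]/p_{ij}$.

To compare \eqref{eq:profilebound} with earlier bounds, let $d_1=d_2$, and let $(b_{ij})$ be a matrix of zeros and ones with $D\ge\log(2d)$ ones in each row and each column. At the positions of the ones, let the entries of $Y-\E Y$ be independent, equal to each of $\pm\sqrt{nd}$ with probability $1/(2nd)$ and to zero otherwise. Let the other entries vanish. For $1\le t\le D$, the orders of the error bounds are as follows.
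\begin{center}
\begin{tabular}{ll}
Gaussian benchmark \eqref{eq:benchmark} & $\sqrt{D/n}$\\[2pt]
Inequality \eqref{eq:profilebound} & $\Lambda\sqrt{D/n}$\\[2pt]
Minsker's bound \eqref{eq:minsker} & $\sqrt{t+\log d}\,\sqrt{D/n}$\\[2pt]
Bounds of \cite{LM,DL} & at least $\sqrt{d/n}$
\end{tabular}
\end{center}
For the last line, note that with probability bounded away from zero, some position carries nonzero noise in exactly one of the $n$ observations. The Rademacher sum then has norm at least $\sqrt{nd}$.

\section{Adaptation to the unknown parameters}\label{sec:adapt}

In this section we deduce Theorem \ref{th:main} from Theorem \ref{th:core}.

Suppose first that $t\ge d$. Let $\Vc$ be a $1/4$-net of the unit sphere of $\Cb^d$ with $|\Vc|\le9^{2d}$. Then $\|M\|\le2\max_{x\in\Vc}|\dotp{Mx}x|$ for every self-adjoint $M$. By Fact \ref{fact:mom}, a self-adjoint minimizer of $\max_{x\in\Vc}|\dotp{Mx}x-\wh q(x)|$ has error at most $C\sigma_*\sqrt{t/n}$ with probability at least $1-e^{-t}$. Since $\sigma_*\le\sigma$, this proves the theorem in this case.

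From now on we assume that $1\le t<d$, and we put
\[
\nu=\lceil\log_2(2d)\rceil,\qquad t'=t+\log(\nu+6),\qquad k=\lceil t'+\log(2d)\rceil.
\]
Then $k\le C(t+\log(2d))\le Cd$. For a distribution $P$, define
\[
w_1(P)=\sigma_*+\Gamma/\sqrt k,\qquad w_2(P)=\sigma,
\]
and note that both are at least $\sigma_*$. Let $\ell_1(m)=78+4\log\log(3d^2m)$ and $\ell_2(m)=1$. For $i=1,2$ we have a procedure with the following property:
\begin{quote}
$(*)$ Given $3m$ observations, a self-adjoint matrix $M$ independent of them, and positive numbers $w\ge w_i(P)$ and $R\ge\|M-\mu\|$, it estimates $\mu$ with error at most $\ell_i(m)(w+R)\sqrt{k/m}$ with probability at least $1-e^{-t'}$.
\end{quote}
For $i=1$, apply Theorem \ref{th:core} to $Y-M$, with $t'$ in place of $t$. For $i=2$, apply Fact \ref{fact:minsker} to $Y-M$, with $s=k$ and $\bar\sigma=w+R$.

We fix
\[
m=\lceil C_1\Lambda^2k\rceil,\qquad n_0=9m\nu,
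\]
where $C_1$ is a large absolute constant. Since $m\le CC_1d^2$, we have $\ell_1(m)\le C\Lambda\log\log(16C_1)$. We can therefore choose $C_1$ so that $\ell_1(m)\sqrt{k/m}\le1/4$. Once $C_1$ is fixed, we also have $\ell_1(m\nu)\le C\Lambda$ and $n_0\le Ck^3$.

\subsection{Removing the bound on the mean}

\begin{lemma}\label{lem:center}
Let $i\in\{1,2\}$. Given $n_0$ observations and a positive number $w\ge w_i(P)$, one can estimate $\mu$ with error at most $6\,\ell_i(m\nu)\,w\sqrt{k/n_0}$ with probability at least $1-(\nu+2)e^{-t'}$.
\end{lemma}

\begin{proof}
Let $\Vc_0$ consist of the $d^2$ unit vectors $e_a$, $(e_a+e_b)/\sqrt2$ and $(e_a+\mathrm ie_b)/\sqrt2$, where $a<b$. By polarization, every entry of a self-adjoint matrix $M$ is a linear combination, with bounded coefficients, of at most four numbers $\dotp{Mx}x$ with $x\in\Vc_0$. Apply Fact \ref{fact:mom} to the first $3m\nu$ observations. With probability at least $1-e^{-t'}$, this estimates all entries of $\mu$ with error at most $C\sigma_*\sqrt{k/(m\nu)}$, which is at most $\sigma_*$ if $C_1$ is large enough. The resulting self-adjoint matrix is within $d\sigma_*\le2^\nu w$ of $\mu$.

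Next, apply $(*)$ successively with $R=2^\nu w,2^{\nu-1}w,\ldots,2w$. Each time, use $3m$ new observations and take the current estimate as $M$. A successful round gives error at most $(w+R)/4\le R/2$, so after $\nu$ rounds the error is at most $w$. Finally, apply $(*)$ with $R=w$ to the remaining $3m\nu$ observations.
\end{proof}

\subsection{Removing the bound on the scale}

The assumption on $n$ in Theorem \ref{th:main} ensures that $n\ge7n_0$. Replacing the observations by their averages over $7n_0$ disjoint groups of size $b=\lfloor n/(7n_0)\rfloor$ preserves $\mu$ and divides $\Gamma$, $\sigma$ and $\sigma_*$ by $\sqrt b$. We may therefore assume that $n=7n_0$. Split the sample into three parts of sizes $2n_0$, $4n_0$ and $n_0$.

From the first part, compute
\[
\hat r=\max_{2\le j\le n_0+1}\|Y_j-Y_1\|,\qquad\mathcal B=\{y:\|y-Y_1\|\le\hat r\}.
\]
Conditioning on $Y_1$, we see that $\Pr(P(\mathcal B^c)>x)\le(1-x)^{n_0}$ for $0<x<1$. By the polarization argument above, $\E\|Y-\mu\|_\Fr^2\le Cd^2\sigma_*^2$, and so $\E\hat r^2\le Cn_0d^2\sigma_*^2$. Together with Markov's inequality, this shows that with probability at least $1-2e^{-t'}$,
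\begin{equation}\label{eq:ball}
P(\mathcal B^c)\le t'/n_0\le1/2,\qquad4\sqrt d\,\hat r\le2^{C_2k}\sigma_*,
\end{equation}
where $C_2$ is an absolute integer constant. We condition on the first part and assume \eqref{eq:ball}.

Let $P'$ be the law $P$ conditioned on $\mathcal B$, and let $\mu'$ be its mean. The covariance of $P'$ is at most twice that of $P$ in the semidefinite order, and $\|y-\mu'\|\le2\hat r$ on $\mathcal B$. Using also $\Gamma^2\le\E\|G\|_\Fr^2$, we obtain
\[
w_i(P')\le\min\big(\sqrt2\,w_i(P),\ 4\sqrt d\,\hat r\big),\qquad i=1,2.
\]
The Cauchy--Schwarz inequality, applied to $\dotp{(Y-\mu)x}x\mathbf 1_{\{Y\notin\mathcal B\}}$, gives $\|\mu'-\mu\|\le2\sigma_*\sqrt{t'/n_0}$.

By Hoeffding's inequality, at least $n_0$ observations of the second part fall in $\mathcal B$, except with probability $e^{-n_0/2}\le e^{-t'}$. Conditionally on which observations do so, the first $n_0$ of them are independent with law $P'$. Run both procedures of Lemma \ref{lem:center} on these observations, for each value
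\[
w=2^{-j}\cdot4\sqrt d\,\hat r,\qquad j=0,1,\ldots,C_2k.
\]
We call the outputs candidates. If $\hat r=0$, or if too few observations fall in $\mathcal B$, we take $Y_1$ as the only candidate; when $\hat r=0$, it equals $\mu'$.

Let $i\in\{1,2\}$ minimize $\ell_i(m\nu)w_i(P)$. If $\hat r>0$, the largest value of $w$ in the grid is at least $w_i(P')$, and by \eqref{eq:ball} the smallest is at most $\sigma_*$. Hence the grid contains a value with
\[
w_i(P')\le w\le\max\big(2w_i(P'),\sigma_*\big)\le3w_i(P).
\]
We apply Lemma \ref{lem:center} to this value only. Altogether, with probability at least $1-(\nu+5)e^{-t'}$, some candidate $M_0$ satisfies
\begin{equation}\label{eq:goodcand}
\|M_0-\mu\|\le C\,\ell_i(m\nu)\,w_i(P)\sqrt{k/n}.
\end{equation}

It remains to select a candidate. For each pair $M,M'$ of candidates, choose a unit vector $x$ with $|\dotp{(M-M')x}x|=\|M-M'\|$. Let $\Vc$ be the set of these vectors, so that $|\Vc|\le Ck^2$. Apply Fact \ref{fact:mom} to the third part of the sample, with $s=t'$, and let $\wh T$ be a candidate that minimizes
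\[
\mathrm{err}(M)=\max_{x\in\Vc}|\dotp{Mx}x-\wh q(x)|.
\]
With probability at least $1-e^{-t'}$,
\[
\|\wh T-M_0\|\le\mathrm{err}(\wh T)+\mathrm{err}(M_0)\le2\,\mathrm{err}(M_0)\le2\|M_0-\mu\|+C\sigma_*\sqrt{k/n}.
\]
Combining this with \eqref{eq:goodcand}, we conclude that with probability at least $1-(\nu+6)e^{-t'}=1-e^{-t}$,
\[
\|\wh T-\mu\|\le C\min\big(\Lambda\,w_1(P),\,w_2(P)\big)\sqrt{k/n}.
\]
This is the bound of Theorem \ref{th:main}.\qed

\end{document}
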